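\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Spectral Gaps and Characteristic Kernels on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
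A bounded continuous translation invariant kernel on $\R^d$ is characteristic exactly when its spectral measure has full support. On an infinite-dimensional Hilbert space, full support is still sufficient but is no longer necessary. We show that the effect of a convex gap in the support is governed by its first Dirichlet eigenvalue, defined as a supremum over finite-dimensional sections.

We prove three results. First, a characteristic kernel has no convex gap of finite eigenvalue. This condition is also sufficient when the missing frequencies form finitely many convex sets whose gauges are unconditional or have nontrivial type. Our theorem contains the criterion on $\R^d$, and it shows that a kernel omitting the ellipsoid $\{|A\omega|<1\}$ is characteristic if and only if $A$ is \emph{not of trace class}. Second, in infinite dimensions no locally convex topology makes density of the support a necessary and sufficient condition. Third, we prove a dimension-free $L^1$ uncertainty principle. It underlies the first result, and on $\R^d$ it measures how widely two distributions must be spread for a non-characteristic kernel to confuse them.
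\end{abstract}

\section{Introduction}

A bounded measurable positive definite kernel $k$ on a space $M$ defines a pseudometric $\gamma_k$ on probability measures, the maximum mean discrepancy, by
\[
\gamma_k^2(\PP,\QQ)=\iint k(x,y)\,d(\PP-\QQ)(x)\,d(\PP-\QQ)(y).
\]
The kernel is called \emph{characteristic} when $\gamma_k$ is a metric. Without this property, a two-sample test based on $\gamma_k$ has alternatives whose population statistic is zero. \citet[Theorem~9]{S10} decided the matter for kernels $k(x,y)=\int e^{-i\ip{\omega}{x-y}}\,d\Lambda(\omega)$ on $\R^d$:
\begin{equation}\label{eq:classical}
k\text{ is characteristic}\quad\Longleftrightarrow\quad \supp(\Lambda)=\R^d .
\end{equation}
The criterion has been extended to locally compact Abelian groups \citep{F09}, to embeddings of Schwartz distributions \citep{SS18}, and to translation invariant discrepancies on $\R^d$ with unbounded kernels \citep{MD24}.

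The necessity in \eqref{eq:classical} holds because every nonempty open set of frequencies carries the Fourier transform of a nonzero measure. This fails when $M$ is an infinite-dimensional Hilbert space, the usual sample space for functional data. The purpose of this paper is to find what replaces \eqref{eq:classical} there.

\subsection{Contributions}

We address three questions.

\subsubsection{Which frequencies can a characteristic kernel omit?}

Two lines of work treat translation invariant kernels in infinite dimensions.
\begin{enumerate}
\item \citet{WD22} applied the sufficiency argument of \eqref{eq:classical} to Gaussian spectral measures of full support on a Hilbert space. They reached further squared exponential kernels by a limiting argument.
\item \citet{ZGD24} proved integral strict positive definiteness for the nonconstant continuous radial kernels on an infinite-dimensional separable Hilbert space, and for kernels on Banach spaces built from nondegenerate Gaussian measures.
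\end{enumerate}
These results concern particular families of kernels, and their spectral arguments use full support. We know of no earlier geometric condition on a gap in the support that is both necessary and sufficient in infinite dimensions.

In Section~\ref{sec:main} we call an open convex set \emph{wide} if a certain Dirichlet eigenvalue is finite, and \emph{narrow} otherwise. Theorem~\ref{thm:main} shows that a wide gap always destroys the characteristic property, while narrow gaps with a regular gauge do not. In $\R^d$ every nonempty open convex set is wide, and \eqref{eq:classical} follows. For ellipsoids the dividing line is the trace class. The continuity properties of characteristic functionals would suggest the Hilbert--Schmidt class instead (Example~\ref{ex:sobolev}).

\subsubsection{Is there a density criterion?}

One may read \eqref{eq:classical} as saying that the support is dense, and hope to keep this formulation by weakening the topology. Proposition~\ref{prop:nodensity} shows that no locally convex topology achieves this. It also shows that some assumption on the shape of the missing set is needed for the converse in Theorem~\ref{thm:main}.

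\subsubsection{How spread out must indistinguishable distributions be?}

When $\supp(\Lambda)\ne\R^d$, \eqref{eq:classical} gives $\PP\neq\QQ$ with $\gamma_k(\PP,\QQ)=0$, but says nothing about their scale. Section~\ref{sec:up} shows that for a symmetric convex gap $D$ the smallest possible scale is $\sqrt{\lambda_1(D)}$. This holds up to universal constants for unconditional bodies, including all ellipsoids, and up to a factor of order $\log(1+d)$ for every $D$.

The closest earlier results are the $L^1$ concentration inequality of \citet{DS89}, which depends on volume only, and the minimal variance of a density whose characteristic function is supported in a ball \citep{B60,EGR04}. Our lower bound applies to complex measures and combines the contributions of many scales. That combination is needed to reach the trace class threshold.

\subsection{Definitions and notation}\label{sec:notation}

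Throughout, $M\neq\{0\}$ is a real separable Hilbert space, of finite or infinite dimension, with norm $|\cdot|$. Measures are finite Borel measures, complex unless stated otherwise. We write $|\mu|$ for the variation of $\mu$ and $\|\mu\|=|\mu|(M)$. A kernel is \emph{integrally strictly positive definite} if $\iint k\,d\mu\,d\mu>0$ for every signed measure $\mu\ne0$; it is then characteristic. The $\varepsilon_j$ are independent uniform signs, and $G=(g_j)$ is a standard Gaussian vector.

\medskip\noindent\textbf{Transforms:} A \emph{transform} is a function $\wh\mu(\omega)=\int e^{i\ip{\omega}{x}}\,d\mu(x)$ on $M$. It is continuous and determines $\mu$. Transforms are stable under products, translations and the maps $\omega\mapsto t\omega$, $t\in\R$. The restriction of $\wh\mu$ to a closed subspace $E$ is the transform of the image $\mu_E$ of $\mu$ under orthogonal projection onto $E$. For $v\in M$, the function
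\[
\tau_v(\omega)=(1-|\ip{\omega}{v}|)_+
\]
is the transform of a symmetric probability measure, a Fej\'er law on $\R v$. We call a set $N\subset M$ \emph{negligible} if the only transform vanishing outside $N$ is zero.

\medskip\noindent\textbf{Dirichlet eigenvalue:} For a nonempty open subset $O$ of a Euclidean space, let
\[
\lambda_1(O)=\inf\Big\{\int|\nabla u|^2:\ u\in C_c^\infty(O)\text{ real},\ \int u^2=1\Big\},
\]
with $\lambda_1=0$ in dimension zero. This quantity is translation invariant, decreases as $O$ grows, and is additive over orthogonal products. Also $\lambda_1(tO)=t^{-2}\lambda_1(O)$, $\lambda_1(\R)=0$ and $\lambda_1((-r,r))=\pi^2/(4r^2)$.

\medskip\noindent\textbf{Convex sets:} All convex sets are nonempty. An open convex set $D=-D$ equals $\{p<1\}$ for a continuous seminorm $p$, its \emph{gauge}. We put
\[
\lambda(D)=\sup\{\lambda_1(D\cap E):\ E\subset M\text{ a finite-dimensional subspace}\}.
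\]
For an arbitrary open convex set $K$ and $\omega\in K$, the set $K_\omega=\{h:\omega+h\in K,\ \omega-h\in K\}$ is open, convex and symmetric.

\section{Embeddings with a Spectral Measure}

We work with the following kernels.

\begin{assumption}\label{ass}
$k(x,y)=\int_M e^{-i\ip{\omega}{x-y}}\,d\Lambda(\omega)$ for a finite, nonnegative, symmetric measure $\Lambda$ on $M$. We write $U=M\setminus\supp(\Lambda)$ for the open symmetric set of missing frequencies.
\end{assumption}

On $\R^d$ this covers all continuous real translation invariant kernels, by Bochner's theorem. In general it covers those that are continuous for the topology generated by the seminorms $|Bx|$ with $B$ Hilbert--Schmidt \citep{Sa58}. Every closed symmetric set occurs as $\supp(\Lambda)$: put positive weights on a countable dense symmetric subset.

The next lemma is the Hilbert space version of \citet[Corollary~4(i)]{S10}.

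\begin{lemma}\label{lem:fourier}
Under Assumption~\ref{ass}, $\gamma_k(\PP,\QQ)=0$ if and only if $\wh\PP-\wh\QQ$ vanishes outside $U$. If $U$ is negligible, then $k$ is integrally strictly positive definite.
\end{lemma}

\begin{proof}
For a signed measure $\mu$, Fubini's theorem gives $\iint k\,d\mu\,d\mu=\int|\wh\mu|^2\,d\Lambda$. Since $\wh\mu$ is continuous, this is zero exactly when $\wh\mu=0$ on $\supp(\Lambda)$.
\end{proof}

\section{Conditions on the Gaps of a Characteristic Kernel}\label{sec:main}

We state the criterion in Section~\ref{sec:criterion}, evaluate it in Section~\ref{sec:explicit}, and discuss general supports in Section~\ref{sec:general}. The proofs are collected in Section~\ref{sec:proofs}. Table~\ref{tab} summarizes the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{|lll|}\hline
Missing set $U$ & Characteristic & Reference\\\hline
contains a wide convex set & no & Theorem~\ref{thm:main}\\
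finite union of regular convex sets & iff all of them are narrow & Theorem~\ref{thm:main}\\
$\{|A\omega|<1\}$ & iff $A$ is not of trace class & Corollary~\ref{cor:explicit}\\
$\{\|(a_j\omega_j)\|_{s}<1\}$ & iff $a\notin\ell_q$, where $\frac1q=\frac1s+\frac12$ & Corollary~\ref{cor:explicit}\\\hline
\end{tabular}
\caption{Results for kernels satisfying Assumption~\ref{ass}.}\label{tab}
\end{table}

\begin{definition}[Wide and narrow sets]
An open convex set $K\subset M$ is \emph{wide} if $\lambda(K_\omega)<\infty$, and \emph{narrow} otherwise. By Lemma~\ref{lem:elem}(a) below, the choice of $\omega\in K$ does not matter.
\end{definition}

\begin{definition}[Regular sets]\label{def:regular}
An open convex set $K$ is \emph{regular} if, for some $\omega\in K$, the gauge $p$ of $K_\omega$ has one of the following properties.
\begin{itemize}
\item[(a)] It is \emph{unconditional}: for some orthonormal basis $(e_j)$, the value $p(\sum_j\pm h_je_j)$ does not depend on the signs.
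\item[(b)] It has \emph{nontrivial type}: for some $s>1$ and $C<\infty$, we have $\E\,p(\sum_j\varepsilon_jv_j)\le C(\sum_jp(v_j)^s)^{1/s}$ for all finite families $(v_j)$ in $M$.
\end{itemize}
\end{definition}

Property (a) covers weighted $\ell_1$ and $\ell_\infty$ norms. Property (b) covers $p(\omega)=\|T\omega\|_X$ for every bounded operator $T$ into a uniformly convex space $X$, such as a Hilbert space, an $L^s$ space or a Schatten class with $1<s<\infty$.

\subsection{The eigenvalue criterion}\label{sec:criterion}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $k$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] If $U$ contains a wide open convex set, then $k$ is not characteristic.
\item[(ii)] Suppose that every point of $U$ has a wide open convex neighborhood $V$ (for instance $V=M$) such that $V\cap U$ is covered by the closures of finitely many regular narrow open convex sets. Then $k$ is integrally strictly positive definite, and hence characteristic.
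\end{itemize}
In particular, if $U$ is a finite union of regular open convex sets, then $k$ is characteristic if and only if all of them are narrow.
\end{theorem}

If $M=\R^d$, each $K_\omega$ contains a ball, so there are no narrow sets. Parts (i) and (ii) are then the two implications in \eqref{eq:classical}. The theorem rests on the following description of negligible convex sets.

\begin{theorem}\label{thm:convex}
Let $K\subset M$ be open and convex.
\begin{itemize}
\item[(i)] If $K$ is wide, then it is not negligible.
\item[(ii)] If $K$ is regular and narrow, then it is negligible.
\item[(iii)] Whether or not it is regular, $K$ is negligible if for some $\omega\in K$
\begin{equation}\label{eq:log}
\sup_{\dim E<\infty}\ \frac{\lambda_1(K_\omega\cap E)}{\log^2(2+\dim E)}=\infty .
\end{equation}
\end{itemize}
\end{theorem}

The proof of Theorem~\ref{thm:main}(ii) uses only that the covering sets are open, convex and negligible. Sets satisfying \eqref{eq:log} may therefore be included in the cover.

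\subsection{Ellipsoids and weighted balls}\label{sec:explicit}

For the most common shapes, the eigenvalue can be computed up to universal constants.

\begin{corollary}\label{cor:explicit}
Let $k$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] Let $U=\{\omega:|A\omega|<1\}$ for a bounded operator $A$ on $M$. Then $U$ is narrow, and $k$ is characteristic, if and only if $A$ is not of trace class.
\item[(ii)] Let $U=\{p<1\}$ for a continuous seminorm $p(\omega)=\|(a_j\ip{\omega}{e_j})_j\|_s$, where $1\le s\le\infty$, $a_j\ge0$ and $(e_j)$ is an orthonormal basis. Then $U$ is narrow, and $k$ is characteristic, if and only if $\sum_ja_j^q=\infty$, where $1/q=1/s+1/2$.
\end{itemize}
\end{corollary}

\begin{example}[Removing a Sobolev ball]\label{ex:sobolev}
Let $M=L^2(\mathbb T^d)$ and $A=(I-\Delta)^{-\sigma/2}$ with $\sigma>0$. Restrict a nondegenerate centered Gaussian measure on $M$ to $\{|A\omega|\ge1\}$, and call the result $\Lambda$. Then $k$ is a squared exponential kernel from which the frequencies in the unit ball of $H^{-\sigma}$ have been removed. The eigenvalues of $A$ are $(1+|m|^2)^{-\sigma/2}$, $m\in\mathbb Z^d$, so
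\[
k\text{ is characteristic}\quad\Longleftrightarrow\quad\sigma\le d .
\]
Continuity explains only part of this range. Transforms are continuous for the topology generated by Hilbert--Schmidt seminorms, and $\supp(\Lambda)$ is dense in that topology exactly when $A$ is not Hilbert--Schmidt, that is, when $\sigma\le d/2$. For $d/2<\sigma\le d$, the missing set is open in that topology and the kernel is nevertheless characteristic.
\end{example}

\subsection{General supports}\label{sec:general}

The converse of Theorem~\ref{thm:main}(i) fails if the shape of $U$ is unrestricted.

\begin{proposition}\label{prop:nodensity}
Let $\dim M=\infty$, and consider kernels satisfying Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] There is a non-characteristic kernel for which $U$ contains no wide open convex set.
\item[(ii)] No locally convex topology on $M$, coarser than or equal to the norm topology, has the property that $k$ is characteristic exactly when $\supp(\Lambda)$ is dense.
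\end{itemize}
\end{proposition}

\subsection{Proofs}\label{sec:proofs}

We begin with two lemmas. We also use Theorem~\ref{thm:up}, whose proof in Section~\ref{sec:upproofs} is independent of the present section.

\begin{lemma}\label{lem:elem}
Let $K$ be open and convex, let $\omega_0\in K$, and let $p$ be the gauge of $D=K_{\omega_0}$.
\begin{itemize}
\item[(a)] For every $\omega_1\in K$ there is $\theta>0$ with $\theta K_{\omega_1}\subset D$.
\item[(b)] If $K$ is not negligible, some transform $\wh\nu$ vanishes outside $D$ and has $\wh\nu(0)=1$.
\item[(c)] If $\dim E<\infty$ and $E'$ is the orthogonal complement of $E\cap\ker p$ in $E$, then $\lambda_1(D\cap E)=\lambda_1(D\cap E')$.
\item[(d)] If $M_1\subset M_2\subset\cdots$ are finite-dimensional subspaces with dense union, then $\lambda(D)\le4\sup_n\lambda_1(D\cap M_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $K$ is open, $\omega_0=\theta\omega_1+(1-\theta)\omega_2$ for some $\theta\in(0,1)$ and $\omega_2\in K$. If $\omega_1\pm h\in K$, then $\omega_0\pm\theta h\in K$ by convexity.

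(b) Let $\wh\mu$ vanish outside $K$, with $\wh\mu(\omega_1)=1$. Take $\theta$ from (a) and put $\wh\nu(h)=\wh\mu(\omega_1+h/\theta)\,\wh\mu(\omega_1-h/\theta)$.

(c) The set $D\cap E$ is the orthogonal product of $D\cap E'$ and $E\cap\ker p$.

(d) By (c), it suffices to bound $\lambda_1(D\cap E)$ when $p$ is a norm on $E$. Let $F_n$ be the orthogonal projection of $E$ into $M_n$. The projections converge to the identity uniformly on the unit sphere of $E$, so on $E$ they change both $|\cdot|$ and $p$ by factors tending to one. Hence $\lambda_1(D\cap F_n)\to\lambda_1(D\cap E)$.

If $v\in D$ and $v+h\in D$, then $h/2\in D$ by symmetry and convexity. Thus every nonempty slice of $D$ parallel to $F_n$ lies in a translate of $2(D\cap F_n)$, and has eigenvalue at least $\lambda_1(D\cap F_n)/4$. Integrating over slices gives $\lambda_1(D\cap M_n)\ge\lambda_1(D\cap F_n)/4$.
\end{proof}

The next lemma uses the convolution square of an approximate Dirichlet ground state. For a finite-dimensional ball, this is the classical extremal construction \citep{B60,EGR04}.

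\begin{lemma}\label{lem:exist}
Let $D$ be open, convex and symmetric. Let $(M_n)$ be as in Lemma~\ref{lem:elem}(d), and suppose that $\lambda_*=\sup_n\lambda_1(D\cap M_n)<\infty$. Then there is a symmetric probability measure $\PP$ on $M$ such that $\wh\PP$ vanishes outside $D$ and $\int|x|^2\,d\PP\le4\lambda_*$.
\end{lemma}

\begin{proof}
Choose real $u_n\in C_c^\infty(\frac12D\cap M_n)$ with $\int u_n^2=1$ and $\int|\nabla u_n|^2\le4\lambda_*+1/n$. Let $\PP_n$ have density $(2\pi)^{-\dim M_n}|\wh u_n|^2$ on $M_n$. By Plancherel's theorem, $\PP_n$ is a symmetric probability measure with second moment $\int|\nabla u_n|^2$, and
\[
\wh\PP_n(\omega)=\int_{M_n}u_n(\xi+\omega)\,u_n(\xi)\,d\xi,\qquad\omega\in M_n .
\]
This vanishes on $M_n\setminus D$.

Take coordinates in an orthonormal basis whose linear span is $\bigcup_nM_n$. Each coordinate has bounded second moment, so $(\PP_n)$ is tight for the product topology on the space of all coordinate sequences. Let $\PP$ be a subsequential limit. It is symmetric, and lower semicontinuity gives $\int\sum_jx_j^2\,d\PP\le4\lambda_*$. Thus $\PP$ is a Borel probability measure on $M$.

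Along the subsequence, $\wh\PP_n\to\wh\PP$ pointwise on $\bigcup_nM_n$, so $\wh\PP=0$ on $\bigcup_nM_n\setminus D$. Let $p$ be the gauge of $D$. Every point with $p\ge1$ is a limit of points of $\bigcup_nM_n$ with $p>1$. By continuity, $\wh\PP=0$ outside $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For (i), apply Lemma~\ref{lem:exist} to $K_\omega$ and translate the resulting transform by $\omega$.

For (ii) and (iii), suppose that $K$ is not negligible. Let $\omega$ be the point given by Definition~\ref{def:regular} or by \eqref{eq:log}, respectively, and let $p$ be the gauge of $D=K_\omega$. Take $\nu$ from Lemma~\ref{lem:elem}(b), and choose $R>0$ with $|\nu|(\{|x|>R\})\le1/2$.

Let $E\ne\{0\}$ be a finite-dimensional subspace on which $p$ is a norm. The projected measure satisfies
\[
\nu_E(E)=1,\qquad\|\nu_E\|\le\|\nu\|,\qquad|\nu_E|(\{|x|>R\})\le1/2 ,
\]
and its transform vanishes outside the bounded set $D\cap E$. Theorem~\ref{thm:up}(i) gives
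\[
1/2\le|\nu_E|(\{|x|\le R\})\le C R\,b(D\cap E)\,\|\nu\| .
\]
By Theorem~\ref{thm:up}(ii), there is a constant $C'$, independent of $E$, such that
\begin{equation}\label{eq:key}
\lambda_1(D\cap E)\le C'\kappa(E,p)^2,\qquad\text{and}\qquad\lambda_1(D\cap E)\le C'\ \text{ if $p|_E$ is unconditional}.
\end{equation}
Here $\kappa$ is the $K$-convexity constant defined in Appendix~A.

The first bound in \eqref{eq:key}, Theorem~\ref{thm:pisier}(a) and Lemma~\ref{lem:elem}(c) show that \eqref{eq:log} fails. This proves (iii).

If $p$ has nontrivial type, so does the completion $X$ of $(M/\ker p,\,p)$. Then $\kappa(E,p)\le\kappa(X)<\infty$ by Theorem~\ref{thm:pisier}(b), and $\lambda(D)<\infty$ by Lemma~\ref{lem:elem}(c). If $p$ is unconditional in the basis $(e_j)$, apply the second bound in \eqref{eq:key} to $E=\mathrm{span}\{e_j:j\le n,\ p(e_j)>0\}$. Lemma~\ref{lem:elem}(c) and (d) give $\lambda(D)\le4C'$. In both cases $K$ is wide, which proves (ii).
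\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $K\subset U$ be wide, and pick $\omega_0\in K\setminus\{0\}$. Apply Lemma~\ref{lem:exist} to $K_{\omega_0}$, and multiply the transform by $\tau_v$ with $v=\omega_0/|\omega_0|^2$. This gives a symmetric probability measure $\PP$ such that $\wh\PP$ vanishes outside $K_{\omega_0}$ and $\wh\PP(2\omega_0)=0$. Following \citet[Section~4]{S10}, perturb it by a sinusoid:
\begin{equation}\label{eq:perturb}
d\QQ=(1+\sin\ip{\omega_0}{x})\,d\PP,\qquad
\wh\QQ(\omega)-\wh\PP(\omega)=\frac{\wh\PP(\omega+\omega_0)-\wh\PP(\omega-\omega_0)}{2i}.
\end{equation}
Since $\PP$ is symmetric, $\QQ$ is a probability measure. The difference in \eqref{eq:perturb} is nonzero at $\omega_0$ and vanishes outside $K\cup(-K)\subset U$. So $\PP\ne\QQ$, and $\gamma_k(\PP,\QQ)=0$ by Lemma~\ref{lem:fourier}.

(ii) By Lemma~\ref{lem:fourier}, it suffices to show that $U$ is negligible. Suppose that $\wh\mu$ vanishes outside $U$ and $\wh\mu(\omega_1)\neq0$. Let $V$ be the neighborhood of $\omega_1$ in the hypothesis, and take $\PP$ from Lemma~\ref{lem:exist} applied to $V_{\omega_1}$. Then $\wh\mu(\omega)\wh\PP(\omega-\omega_1)$ is a nonzero transform that vanishes outside $V\cap U$.

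By Theorem~\ref{thm:convex}(ii), there are therefore negligible open convex sets $K_1,\dots,K_m$ and a nonzero transform $\wh\nu$ vanishing outside $\overline{K_1}\cup\dots\cup\overline{K_m}$. Choose such data with $m$ minimal; necessarily $m\ge1$. The open set $\{\wh\nu\ne0\}$ is not contained in $\overline{K_m}$, since it would then lie in the interior $K_m$, which is negligible. Pick $\omega_2\notin\overline{K_m}$ with $\wh\nu(\omega_2)\neq0$. By separation, there is $v\in M$ with $\ip{\omega-\omega_2}{v}\ge1$ on $\overline{K_m}$. The transform $\wh\nu(\omega)\tau_v(\omega-\omega_2)$ is nonzero and vanishes outside $\overline{K_1}\cup\dots\cup\overline{K_{m-1}}$. This contradicts minimality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
In both parts $U$ is regular, so by Theorem~\ref{thm:main} we only have to decide when it is narrow. We claim that $D=\{\omega\in\R^n:\|(a_j\omega_j)\|_s<1\}$ satisfies
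\begin{equation}\label{eq:lq}
\tfrac14\|a\|_q\le\sqrt{\lambda_1(D)}\le\tfrac\pi2\|a\|_q .
\end{equation}
By Lemma~\ref{lem:elem}(c), we may assume that all $a_j>0$.

The numbers $r_j=a_j^{-q/2}\|a\|_q^{q/2-1}$ satisfy $\|(a_jr_j)\|_s=1$ and $\sum_jr_j^{-2}=\|a\|_q^2$. So $D$ contains the box $\prod_j(-r_j,r_j)$, which gives the upper bound.

For the lower bound, let $u\in C_c^\infty(D)$ with $\int u^2=1$, and let $Y$ have density $u^2$. The density $f_j$ of $Y_j$ satisfies $\sup f_j\le\frac12\int|f_j'|\le\|\partial_ju\|_2$. Hence $y_j:=\E|Y_j|\ge1/(4\|\partial_ju\|_2)$. Jensen's inequality gives $\|(a_jy_j)\|_s\le1$, and H\"older's inequality gives
\[
\|a\|_q\le\|(a_jy_j)\|_s\,\|(1/y_j)\|_2\le4\|\nabla u\|_2 .
\]
This proves \eqref{eq:lq}.

Part (ii) follows from \eqref{eq:lq} and Lemma~\ref{lem:elem}(d). For (i), each section $U\cap E$ has the above form with $s=2$ and $q=1$, the $a_j$ being the singular values of $A|_E$. The supremum over $E$ of their sum is the trace norm of $A$.
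\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nodensity}]
Write $M=\ell_2\oplus\ell_2$ and $\omega=(\omega',\omega'')$. Let $A=\mathrm{diag}(1/j)$ on $\ell_2$, and put
\[
S=\{\omega:|A\omega'|=|A\omega''|\}.
\]
Since $A$ is Hilbert--Schmidt, $e^{-|A\omega'|^2/2}$ and $e^{-|A\omega''|^2/2}$ are the transforms of two distinct Gaussian measures. They agree on $S$, so a kernel with $\supp(\Lambda)=S$ is not characteristic.

Let $K$ be an open convex set disjoint from $S$. By connectedness we may assume, exchanging the summands if necessary, that $|A\omega'|<|A\omega''|$ on $K$. Fix $\omega_0\in K$, and put $D=K_{\omega_0}$ and $c=|A\omega_0'|+|A\omega_0''|>0$. Then $(h,0)\in D$ implies $|Ah|<c$. As $A$ is not of trace class, the ellipsoid $\{h\in\ell_2:|Ah|<c\}$ is narrow by Corollary~\ref{cor:explicit}. Hence $K$ is narrow, which proves (i).

That ellipsoid is also negligible in $\ell_2$, by Theorem~\ref{thm:convex}. It follows that $K$ is negligible: otherwise we could restrict the transform of Lemma~\ref{lem:elem}(b) to the first summand. Since $\omega_0+D\subset K$, the set $D$ is negligible as well.

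Now suppose that a topology as in (ii) exists. Then $S$ is not dense in it, so $K$ can be chosen open in it, and then $D$ is open in it too. A kernel with $\supp(\Lambda)=M\setminus D$ is characteristic by Lemma~\ref{lem:fourier}, although its support is not dense. This is a contradiction.
\end{proof}

\section{The Spread of Indistinguishable Distributions}\label{sec:up}

We now work in $\R^d$, with constants that do not depend on $d$. For a nonempty bounded set $D\subset\R^d$, define
\[
b(D)=\inf\ \E\sup_{\omega\in D}\sum_{j=1}^d\varepsilon_j\,a_j^{3/2}\ip{\omega}{e_j}.
\]
The infimum is over all orthonormal bases $(e_j)$ and all weights $a_j>0$ with $\sum_ja_j=1$.

\begin{theorem}[Dimension-free uncertainty principle]\label{thm:up}
There is a universal constant $C$ for which the following holds.
\begin{itemize}
\item[(i)] If $\wh\mu$ vanishes outside a nonempty bounded set $D\subset\R^d$, then every Euclidean ball $B$ of radius $R>0$ satisfies
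\[
|\mu|(B)\le C\,R\,b(D)\,\|\mu\| .
\]
\item[(ii)] If $D$ is bounded, open, convex and symmetric, with gauge $p$, then
\[
b(D)\le\frac{6\,\kappa(\R^d,p)}{\sqrt{\lambda_1(D)}},\qquad\text{and}\qquad b(D)\le\frac{\pi}{2\sqrt{\lambda_1(D)}}\ \text{ if $p$ is unconditional}.
\]
\end{itemize}
\end{theorem}

This gives a quantitative form of \eqref{eq:classical}. Let $R(k)$ be the infimum of those $R$ for which there are $\PP\neq\QQ$ with $\gamma_k(\PP,\QQ)=0$ and with at least half of the mass of $|\PP-\QQ|$ in a ball of radius $R$.

\begin{corollary}\label{cor:radius}
Let $k$ satisfy Assumption~\ref{ass} on $\R^d$, with $U$ nonempty, bounded and convex. For a universal constant $c>0$,
\[
\frac{c}{\log(1+d)}\sqrt{\lambda_1(U)}\ \le\ R(k)\ \le\ 8\sqrt{\lambda_1(U)} .
\]
The logarithm can be replaced by the $K$-convexity constant of the gauge of $U$. It can be omitted if the gauge is unconditional.
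\end{corollary}

\begin{example}[Volume is not enough]
Let $U=\{\sum_{j\le d}\omega_j^2/j^2<1\}$. By \eqref{eq:lq} and Corollary~\ref{cor:radius}, $R(k)$ is of order $\sum_{j\le d}1/j$. A volume bound on the best $m$-dimensional projection of $U$ gives only a radius of order $m\,(m!)^{-1/m}$, which is bounded uniformly in $m$.
\end{example}

\subsection{Proofs}\label{sec:upproofs}

With a single block, the next lemma is the $L^1$ concentration bound of \citet{DS89}. The point of using several is that the block which witnesses smallness may depend on both the position and the frequency.

\begin{lemma}\label{lem:blocks}
Let $E_0,\dots,E_L$ be mutually orthogonal subspaces of $\R^d$, and write $x^{(l)}$ for the projection of $x$ onto $E_l$. Let $A_l,B_l\subset E_l$ be bounded Borel sets, and put
\[
\delta_l=(2\pi)^{-\dim E_l}\vol(A_l)\vol(B_l).
\]
Let $\wh\mu$ vanish outside a bounded set $D$, and let $X\subset\R^d$ be Borel. Suppose that for every $(x,\omega)\in X\times D$ there is an $l$ with $x^{(l)}\in B_l$ and $\omega^{(l)}\in A_l$. Then
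\[
|\mu|(X)\le\Big(\prod_{l=0}^L(1+\delta_l)-1\Big)\|\mu\| .
\]
\end{lemma}

\begin{proof}
For $F\subset\{0,\dots,L\}$, put
\[
f_F(x)=(2\pi)^{-d}\int\wh\mu(\omega)\prod_{l\in F}\mathbf 1_{A_l}(\omega^{(l)})\,e^{-i\ip{\omega}{x}}\,d\omega .
\]
Since $\wh\mu$ is bounded and has bounded support, $f=f_\emptyset$ is a density of $\mu$ and belongs to $L^1\cap L^2$.

Let $F\neq\emptyset$ and $E_F=\bigoplus_{l\in F}E_l$. Almost everywhere, $f_F$ is the convolution of $f$, in the $E_F$ variables, with the inverse Fourier transform of the indicator of $\prod_{l\in F}A_l$. Bounding that kernel by its value at zero gives
\[
|f_F(x)|\le\prod_{l\in F}\frac{\vol(A_l)}{(2\pi)^{\dim E_l}}\ \int_{E_F}|f(x+y)|\,dy\qquad\text{for almost every }x .
\]
The right side is constant along $E_F$. Integrating over $X_F=\{x:x^{(l)}\in B_l\text{ for all }l\in F\}$, we get
\begin{equation}\label{eq:F}
\int_{X_F}|f_F|\le\|\mu\|\prod_{l\in F}\delta_l .
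\end{equation}

Now fix $x\in X$ and let $J=\{l:x^{(l)}\in B_l\}$. By hypothesis, $\prod_{l\in J}(1-\mathbf 1_{A_l}(\omega^{(l)}))=0$ for $\omega\in D$. Expanding this product inside the inversion integral gives $\sum_{F\subset J}(-1)^{|F|}f_F(x)=0$. Therefore
\[
|f(x)|\le\sum_{F\neq\emptyset}\mathbf 1_{X_F}(x)\,|f_F(x)|,\qquad x\in X .
\]
Integrate over $X$ and apply \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}(i)]
Translating $\mu$ does not change the zeros of $\wh\mu$, so assume that $B$ is centered at the origin. Let $\beta>b(D)$. Choose orthonormal coordinates and weights $a_1\ge\dots\ge a_d>0$ with $\sum_ja_j=1$ such that
\[
T=\{(a_j^{3/2}\omega_j)_j:\omega\in D\}\qquad\text{satisfies}\qquad\E\sup_{t\in T}\sum_j\varepsilon_jt_j\le\beta .
\]

\emph{Blocks.} Let $L$ be the largest integer with $2^{L+1}-1\le d$. For $0\le l\le L$, put
\[
I_l=\{2^l,\dots,2^{l+1}-1\},\qquad E_l=\R^{I_l},\qquad\alpha_l=\min_{j\in I_l}a_j,\qquad w_l=2^l\alpha_l .
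\]
We have $a_1=w_0$, and the weights $a_j$ with $2^{l+1}\le j<2^{l+2}$ sum to at most $2w_l$. These ranges cover all $2\le j\le d$, so
\begin{equation}\label{eq:w}
\sum_{l=0}^Lw_l\ge1/3 .
\end{equation}

\emph{Covering.} Apply Theorem~\ref{thm:BL} to $T$, obtaining $T_1$, $T_2$ and $(N_l)$. Let
\[
Z_l=\{(a_j^{-3/2}z_j)_{j\in I_l}:z\in N_l\}\subset E_l .
\]
Given $\omega\in D$, write the corresponding point of $T$ as $t'+t''$ with $t'\in T_1$ and $t''\in T_2$. On $I_l$ we have $a_j\ge\alpha_l$, and on $E_l$ we have $\|\cdot\|_1\le2^{l/2}\|\cdot\|_2$. Writing $\dist_s$ for the $\ell_s$ distance, we obtain
\begin{equation}\label{eq:chain}
\sum_{l=0}^L\alpha_l^{3/2}\dist_1(\omega^{(l)},Z_l)\le\|t'\|_1+\sum_{l=0}^L2^{l/2}\dist_2(t'',N_l)\le2C_0\beta .
\end{equation}
Define
\[
A_l=\{\xi\in E_l:\alpha_l^{3/2}\dist_1(\xi,Z_l)\le16C_0\beta w_l\},\qquad
B_l=\{y\in E_l:|y|^2\le8R^2w_l\}.
\]
If $\omega\in D$, then by \eqref{eq:chain} the indices $l$ with $\omega^{(l)}\notin A_l$ have total weight $\sum w_l\le1/8$. If $|x|\le R$, the indices with $x^{(l)}\notin B_l$ also have total weight at most $1/8$. By \eqref{eq:w}, some index belongs to neither group. Thus Lemma~\ref{lem:blocks} applies with $X=B$.

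\emph{Volumes.} Put $m=2^l$. The set $A_l$ is a union of at most $2^m$ balls of $\ell_1^m$ with radius $r=16C_0\beta m\alpha_l^{-1/2}$. The Euclidean unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence
\[
\vol(A_l)\le2^m\frac{(2r)^m}{m!}\le\big(64eC_0\beta\alpha_l^{-1/2}\big)^m,\qquad
\vol(B_l)\le\big(16\pi eR^2\alpha_l\big)^{m/2}.
\]
The factors $\alpha_l$ cancel in the product. So $\delta_l\le\eta^{2^l}$, where $\eta=C_1R\beta$ and $C_1$ is universal.

If $\eta\le1/2$, then $\prod_{l\ge0}(1+\eta^{2^l})-1=\eta/(1-\eta)\le2\eta$, and Lemma~\ref{lem:blocks} gives $|\mu|(B)\le2\eta\|\mu\|$. If $\eta>1/2$, the same bound is trivial. Finally, let $\beta\downarrow b(D)$.
\end{proof}

The next proof adapts the trace duality argument of \citet{FT79}, with the determinant replaced by the Hilbert--Schmidt norm of the inverse.

\begin{proof}[Proof of Theorem~\ref{thm:up}(ii)]
The formula $\ell(S)=(\E\,p(SG)^2)^{1/2}$ defines a norm on $d\times d$ matrices. By compactness, the minimum
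\[
\rho=\min\{\|T^{-1}\|_{\mathrm{HS}}:\ T\text{ invertible},\ \ell(T)\le1\}
\]
is attained. Right multiplication of $T$ by an orthogonal matrix changes neither quantity, so we may take the minimizer $T$ symmetric and positive definite. For any matrix $S$ and small $t>0$, homogeneity and the triangle inequality give
\[
\rho\le\|(T+tS)^{-1}\|_{\mathrm{HS}}\,(1+t\ell(S))=\Big(\rho-\frac t\rho\tr(T^{-3}S)+O(t^2)\Big)(1+t\ell(S)).
\]
Hence $\tr(T^{-3}S)\le\rho^2\ell(S)$. The positive definite matrix $A=\rho^{-2}T^{-2}$ therefore has trace one and satisfies
\begin{equation}\label{eq:dual}
\tr(A^{3/2}S)\le\ell(S)/\rho\qquad\text{for all }S .
\end{equation}

Let $\Phi(g)\in\overline D$ be a measurable maximizer of $\omega\mapsto\ip{A^{3/2}g}{\omega}$, and put $S=\E[\Phi(G)G^{\mathsf T}]$. Then $SG=\sum_jg_j\E[g_j\Phi(G)]$ and $p(\Phi)\le1$, so $\ell(S)\le\kappa:=\kappa(\R^d,p)$. By \eqref{eq:dual},
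\[
\E\sup_{\omega\in D}\ip{A^{3/2}G}{\omega}=\tr(A^{3/2}S)\le\kappa/\rho .
\]
Use the eigenvectors and eigenvalues of $A$ in the definition of $b(D)$. Writing $g_j=\varepsilon_j|g_j|$ in that basis and applying Jensen's inequality to the $|g_j|$ gives
\begin{equation}\label{eq:brho}
b(D)\le\sqrt{\pi/2}\ \kappa/\rho .
\end{equation}

It remains to compare $\rho$ with $\lambda_1(D)$. For a unit vector $\theta$, conditioning on $\ip{G}{\theta}$ shows that $p(T\theta)\le\ell(T)\le1$. So $p(\omega)\le|T^{-1}\omega|\le\rho|\omega|$, and $p$ is $\rho$-Lipschitz. Let $v$ be the square root of the density of $TG/4$. Then $\int|\nabla v|^2=4\tr(T^{-2})=4\rho^2$. The function $u=(1-p)_+v$ belongs to $H_0^1(D)$ and satisfies
\[
\|u\|_2\ge1-\tfrac14\E\,p(TG)\ge\tfrac34,\qquad\|\nabla u\|_2\le2\rho+\rho .
\]
Thus $\sqrt{\lambda_1(D)}\le4\rho$. Together with \eqref{eq:brho} and $4\sqrt{\pi/2}<6$, this proves the first bound.

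Now let $p$ be unconditional, and use the corresponding coordinates. Let $r\in(0,\infty)^d$ minimize $(\sum_jr_j^{-2})^{1/2}$ subject to $p(r)\le1$, and let $\rho$ now denote this minimum. Perturbing $r$ in the direction $(|\omega_j|)_j$, as above, gives $\sum_jr_j^{-3}|\omega_j|\le\rho^2p(\omega)$. With $a_j=\rho^{-2}r_j^{-2}$, this reads $\sum_ja_j^{3/2}|\omega_j|\le p(\omega)/\rho$, so $b(D)\le1/\rho$. Since $D$ contains $\prod_j(-r_j,r_j)$, we also have $\sqrt{\lambda_1(D)}\le\pi\rho/2$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
The lower bounds follow from Theorem~\ref{thm:up} applied to $\mu=\PP-\QQ$, together with Lemma~\ref{lem:fourier} and Theorem~\ref{thm:pisier}(a).

For the upper bound, apply Lemma~\ref{lem:exist} to $U/2$ with $M_n=\R^d$. This gives a symmetric $\PP$ with second moment at most $16\lambda_1(U)$ and with $\wh\PP=0$ outside $U/2$. Take $\omega_0$ on the boundary of $U/2$, and define $\QQ$ by \eqref{eq:perturb}. Since $\pm\omega_0+U/2\subset U$, we have $\gamma_k(\PP,\QQ)=0$. Moreover,
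\[
\|\PP-\QQ\|\ge\int\sin^2\ip{\omega_0}{x}\,d\PP=\tfrac12\big(1-\wh\PP(2\omega_0)\big)=\tfrac12 .
\]
As $|\PP-\QQ|\le\PP$, Markov's inequality bounds the mass of $|\PP-\QQ|$ on $\{|x|>8\sqrt{\lambda_1(U)}\}$ by $1/4$.
\end{proof}

\section{Conclusion and Discussion}

The full support criterion on $\R^d$ is the finite-dimensional case of a criterion on Dirichlet eigenvalues. On any separable Hilbert space, a convex gap of finite eigenvalue yields two distributions that the kernel cannot separate. A regular convex gap of infinite eigenvalue yields none. Only the support of $\Lambda$ enters, and no moment or density assumption is placed on the distributions.

Two questions remain open. The first is whether regularity can be dropped from Theorem~\ref{thm:convex}(ii). By Theorem~\ref{thm:convex}(iii), the undecided convex sets are the non-regular ones whose sections have eigenvalues that are unbounded but $O(\log^2(2+\dim E))$. The second is to find a counterpart for continuous translation invariant kernels that have no spectral measure on $M$. The kernel $e^{-|x-y|^2}$ in infinite dimensions is of this kind, and is known to be characteristic by other arguments \citep{WD22,ZGD24}.

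\appendix
\section*{Appendix A. Supplementary Results}

Besides standard Fourier analysis and measure theory, the proofs use two published results. The first combines \citet[Theorem~1.1]{BL14} with the majorizing measure theorem of \citet{T87}, in the form of equation~(1) of \citet{BL14}. The set $N_l$ is obtained by choosing one point in each cell of the $l$th partition of an admissible sequence.

\begin{theorem}[Bednorz--Lata{\l}a, Talagrand]\label{thm:BL}
There is a universal constant $C_0$ with the following property. Let $T\subset\R^d$ be nonempty and bounded, with $\E\sup_{t\in T}\sum_j\varepsilon_jt_j\le\beta$. Then there are sets $T_1,T_2\subset\R^d$ with $T\subset T_1+T_2$, and nonempty sets $N_l\subset\R^d$ with at most $2^{2^l}$ points, such that
\[
\sup_{t\in T_1}\|t\|_1\le C_0\beta,\qquad\sup_{t\in T_2}\sum_{l\ge0}2^{l/2}\dist_2(t,N_l)\le C_0\beta .
\]
\end{theorem}

The (Gaussian) \emph{$K$-convexity constant} $\kappa(X)$ of a Banach space $X$ is the least $\kappa\in[0,\infty]$ such that
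\[
\E\Big\|\sum_{j=1}^ng_j\,\E[g_j\Phi(G)]\Big\|_X^2\le\kappa^2\,\E\|\Phi(G)\|_X^2
\]
for all $n$ and all square integrable $\Phi:\R^n\to X$. It does not increase on passing to a subspace. The following statements are from \citet{P82} and \citet[Chapter~2]{P89}.

\begin{theorem}[Pisier]\label{thm:pisier}
(a) If $\dim X=d\ge1$, then $\kappa(X)\le C\log(1+d)$ for a universal constant $C$.
(b) If $X$ has type $s$ for some $s>1$, then $\kappa(X)<\infty$.
\end{theorem}

\end{document}
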